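# Fully Deterministic Training for Compressive Estimation of MIMO-OFDM Channels from a Single OFDM Symbol

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the estimation of approximately sparse MIMO-OFDM channels when both the pilot tones and the training vectors are deterministic. All $N_T$ transmit antennas share one OFDM symbol with $N_0$ subcarriers, and the $N_TL$ unknowns per receive direction may far outnumber the subcarriers. For any fixed $\epsilon>0$, a polynomial-time design is given under which the Dantzig selector reliably estimates every channel of effective sparsity $S$ from $S^{1+\epsilon}(N_0N_T)^{o(1)}$ pilot tones. The guarantee needs the symbol to contain that many subcarriers, and the number of taps to satisfy $L\le(1-\gamma)N_0$ for a fixed $\gamma>0$. Any $L\le N_0$ is allowed if $N_0$ is at least the square of the tone bound. The earlier guarantee for this model needs random training and at least order $S^2N_T\log N_0$ tones. The main tool is a way of realizing off-grid "virtual" pilots on ordinary subcarriers. The results are asymptotic, and they use a restricted eigenvalue condition in place of the restricted isometry property.**

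***Index Terms*—Channel estimation, compressed sensing, deterministic training, MIMO-OFDM systems**

## I. Introduction

Orthogonal frequency-division multiplexing (OFDM) turns a wideband channel into parallel narrowband subchannels, or tones. In a multiple-input and multiple-output (MIMO) system, each tone carries a vector of symbols, and each receive antenna observes one linear combination of them. The receiver usually learns the channel from known training vectors sent on a set of pilot tones. Pilots displace data, so they should be few. They must also be agreed upon in advance, so they should be deterministic.

When the channel is approximately sparse in the angle-delay domain, random tones and random training reduce the pilot count to the effective sparsity $S$, up to logarithmic factors [1]. Shakeri and Bajwa [2], building on [3], made the tones deterministic. Their theorem needs a prime number $N_0$ of subcarriers and at least order $S^2N_T\log N_0$ pilot tones. Its training vectors remain random, and deterministic training is studied there only numerically.

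The main contribution of this paper is a design without any randomness whose tone count is almost linear in $S$ and has no factor $N_T$, provided the symbol meets one of the two size conditions in Section IV. The difficulty specific to MIMO arises when $N_TL>N_0$. The antennas then cannot be separated by cyclic delays as in [4], and a structured design tends to ask for several different training vectors on the same tone. We move such requests to distinct *fractional* frequencies and serve them simultaneously by Lagrange interpolation. This takes extra power locally, but a greedy placement rule keeps the total cost within a constant factor.

Among related works, [5] treats random multichannel training, and [6] treats deterministic training for channels with random supports and phases. The worst-case guarantees for deterministic Fourier sampling in [3], [7], [8] need at least quadratically many samples in $S$. Explicit matrices with the restricted isometry property (RIP) pass the quadratic barrier in [9] and reach $S^{3/2+o(1)}$ rows in [10], but they are not OFDM training matrices. Extractors and condensers give almost linear designs for unconstrained measurements [11] and, with $\ell_1$ error bounds, for Walsh–Hadamard samples [12].

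Several of our ingredients are borrowed. Multiscale hashing appears in [13], [14], and sums of small-bias sets and progressions appear in [7]. Lemma 2 adapts Trevisan's reconstruction argument [15], with the designs of [16], [17]. The exponential potential is the method of pessimistic estimators [18]. Lagrange polynomials were used to separate CDMA users in [19].

*Notational Convention:* We write $\log$ for the base-2 logarithm and $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$. The vector $\mathbf v_A$ equals $\mathbf v$ on the index set $A$ and is zero elsewhere. Frequencies are taken modulo $N_0$, and $\operatorname{dist}$ is their circular distance.

## II. System Model

We use the sampled angle-delay model of [1], [2], with $N_T$ transmit antennas, $N_R$ receive antennas and $L$ delay taps, where $2\le L\le N_0$. The integer $N_0$ need not be prime. Put $N=N_0N_T$ and assume $N\ge4$.

The channel is a matrix $\mathbf H_v=[\mathbf h_1,\dots,\mathbf h_{N_R}]$ with one column per resolvable angle of arrival. Its rows are indexed by
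$$\mathcal I=\{0,\dots,L-1\}\times\mathbb Z_{N_T}.$$

**Definition 1** ($s$-compressible channel)**.** The channel is $s$-compressible, with parameters $r>0$ and $0<s\le1$, if the $j$-th largest modulus in each $\mathbf h_i$ is at most $rj^{-1/s}$ for every $j$.

A design consists of $N_{tr}$ distinct tones $n\in\mathbb Z_{N_0}$ and one vector $\widetilde{\mathbf x}_n\in\mathbb C^{N_T}$ for each, subject to $\sum_n\|\widetilde{\mathbf x}_n\|_2^2\le N_T$. With training energy budget $\epsilon_{tr}$, the rescaled observations are
$$\mathbf Y=\mathbf X\mathbf H_v+\sigma\mathbf Z,\qquad \sigma^2=N_T/\epsilon_{tr}.\tag{1}$$
Here $\mathbf Z$ has independent $\mathcal{CN}(0,1)$ entries, and
$$\mathbf X\big(n,(\ell,k)\big)=\chi(-n\ell/N_0)\,\frac1{\sqrt{N_T}}\sum_{i\in\mathbb Z_{N_T}}\widetilde x_n(i)\chi(ik/N_T).\tag{2}$$
By Parseval's identity, the energy constraint holds whenever all columns of $\mathbf X$ have norm at most one.

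## III. Compressive Channel Estimation

Each column $\mathbf h$ of $\mathbf H_v$ is estimated from the corresponding column $\mathbf y$ of $\mathbf Y$ by the Dantzig selector [20]:
$$\widehat{\mathbf h}\in\operatorname*{argmin}_{\mathbf h'}\|\mathbf h'\|_1\quad\text{s.t.}\quad\|\mathbf X^H(\mathbf y-\mathbf X\mathbf h')\|_\infty\le\lambda.\tag{3}$$
Its analysis needs only a one-sided condition on $\mathbf X$.

**Definition 2** (Restricted eigenvalue condition)**.** The matrix $\mathbf X$ is $\mathrm{RE}(S,\kappa)$ if
$$\|\mathbf v\|_2^2\le\kappa\|\mathbf X\mathbf v\|_2^2+\frac{\|\mathbf v\|_1^2}{32S}\qquad\text{for all }\mathbf v\in\mathbb C^{\mathcal I}.$$

Let $\operatorname{tail}_K(\mathbf h)$ be the $\ell_1$-norm of $\mathbf h$ after its $K$ largest entries are removed. The following fact is standard; compare [21].

**Proposition 1.** *If $\mathbf X$ is $\mathrm{RE}(S,\kappa)$ and $\mathbf h$ is feasible in (3), then for every integer $1\le K\le S$,*
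$$\|\widehat{\mathbf h}-\mathbf h\|_2^2\le64\kappa^2\lambda^2K+\operatorname{tail}_K(\mathbf h)^2/K.$$

*Proof:* Let $\mathbf v=\widehat{\mathbf h}-\mathbf h$. Feasibility gives $\|\mathbf X\mathbf v\|_2^2\le2\lambda\|\mathbf v\|_1$. Minimality gives $\|\mathbf v\|_1\le2\sqrt K\|\mathbf v\|_2+2\operatorname{tail}_K(\mathbf h)$. Therefore
$$\|\mathbf v\|_2^2\le32\kappa^2\lambda^2K+\frac{\|\mathbf v\|_1^2}{16K}\le32\kappa^2\lambda^2K+\frac{\|\mathbf v\|_2^2}2+\frac{\operatorname{tail}_K(\mathbf h)^2}{2K}.\qquad\blacksquare$$

## IV. Selection of Pilot Tones and Design of the Training Sequence

### A. Virtual Pilots and Parameters

Let $\mathbf c$ be a Zadoff–Chu sequence of length $N_T$. Such a sequence exists for every length, and both it and its unitary Fourier transform $\widehat c$ have entries of modulus one [22]. Write $c_\beta(i)=c(i+\beta)$ for its cyclic shifts.

A *virtual pilot* is a pair $t=(\omega,\beta)$ with a real frequency $\omega$ and $\beta\in\mathbb Z_{N_T}$. For $u=(\ell,k)\in\mathbb Z\times\mathbb Z_{N_T}$ and a list $T$ of virtual pilots, define
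$$\langle t,u\rangle=\frac{\omega\ell}{N_0}+\frac{\beta k}{N_T}\pmod 1,\qquad \widehat T(u)=\frac1{|T|}\sum_{t\in T}\chi(\langle t,u\rangle).$$
Virtual pilots $t_p=(\omega_p,\beta_p)$, $p=1,\dots,P$, define the matrix
$$\mathbf F(p,u)=P^{-1/2}\,\widehat c(k)\,\chi(-\langle t_p,u\rangle),\qquad u=(\ell,k)\in\mathcal I.\tag{4}$$
If the $\omega_p$ are distinct integers, sending $P^{-1/2}\mathbf c_{\beta_p}$ on tone $\omega_p$ gives $\mathbf X=\mathbf F$.

Fix $\gamma\in(0,1)$. All constants below may depend on $\gamma$. The inputs are integers $S\ge2$ and $1\le J\le\log S$. Put
$$w_0=(\log S)^{1/3}+\log\log N,$$
and let $w$ be the least prime that is at least $40w_0$. Define
$$\begin{gathered}
b=2^{\lfloor w/4\rfloor},\quad d=w^2\lceil2\log w+1\rceil,\quad E=w^{w^2},\quad D=J2^d,\\
R=\lceil\log N\rceil,\quad V=\lceil C_VR^4\rceil,\quad W=2VR,\\
M=128\cdot3^{w^2}R,\quad\Gamma=32(WDM)^2,
\end{gathered}$$
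where the constant $C_V\ge1$ is fixed in Lemma 5. Let $P_0$ be the least power of $b$ that is at least $E^{18}S^{1+1/J}$, and let $P=DP_0$. These choices give
$$w\ge80,\quad b\ge512(\log N)^{10},\quad\log_bS\le w^2,\quad J\le w^3,\quad2^d\le E^3,\quad1536w^3b^3\le E.\tag{5}$$

Each of $D,R,V,W,M,\Gamma$ is $E^{O(1)}$. Hence a large enough constant $C_0$ ensures
$$U\triangleq S^{1+1/J}E^{C_0}\ge\max\{16\Gamma^2(2W+1)^2P,\ 2R/\gamma\}.\tag{6}$$
Note that $U=S^{1+1/J}\exp(O(w_0^2\log w_0))$. We work in either of two regimes:

- **(A)** $L\le(1-\gamma)N_0$ and $N_0\ge U$.
- **(B)** $L\le N_0$ and $N_0\ge U^2$.

### B. Selection of Pilot Tones

*A bias potential.* Let $\mathcal D$ be a nonempty set of at most $2N$ indices, and let $q$ be a target length. Define
$$\Phi_q(T)=\frac{e^{-|T|/q}}{4|\mathcal D|}\sum_{\Delta\in\mathcal D}\ \sum_{\xi^4=1}\exp\Big(q^{-1/2}\operatorname{Re}\Big[\xi\sum_{t\in T}\chi(\langle t,\Delta\rangle)\Big]\Big).$$
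The empty list has potential one. Since $e^x\le1+x+x^2$ for $|x|\le1$, appending $t$ to $T$ gives
$$\Phi_q(T,t)\le\Phi_q(T)+f_T(t),\tag{7}$$
where $f_T$ is the real part of a linear combination of the functions $\chi(\langle\cdot,\Delta\rangle)$, $\Delta\in\mathcal D$. When $|T|=q$, bounding one term by the whole sum gives
$$|\widehat T(\Delta)|\le\sqrt{2/q}\,\ln\big(8eN\Phi_q(T)\big),\qquad\Delta\in\mathcal D.\tag{8}$$

First take $G=\mathbb Z_{N_0}\times\mathbb Z_{N_T}$, $\mathcal D=G\setminus\{0\}$ and $q=2^w$. Then $f_T$ has mean zero on $G$, so greedy minimization over $t\in G$ keeps $\Phi_q\le1$. By (5), (8) and $2^w\ge b^4$, this produces a list $\Theta:\{0,1\}^w\to G$ with
$$|\widehat\Theta(\Delta)|\le1/b\qquad\text{for all }\Delta\in G\setminus\{0\}.\tag{9}$$

*Boxes.* For each level $j=0,\dots,J-1$, let $m=m_j=\lfloor(j/J)\log_bS\rfloor\le w^2$. Split $\{1,\dots,m\}$ into consecutive groups, each taking $\lceil m'/2\rceil$ of the $m'$ indices that remain. There are at most $2\log w+1$ groups. Give each group its own copy of the plane $\mathbb F_w^2$ inside $\{1,\dots,d\}$, and give its members distinct lines $I_i$ of that plane. Then $|I_i|=w$ and
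$$\sum_{i'<i}2^{|I_i\cap I_{i'}|}\le(m-m')+2(\lceil m'/2\rceil-1)\le m-1.\tag{10}$$

For each seed $y\in\{0,1\}^d$, define
$$\theta_i^y=\Theta(y|_{I_i})+(o_i,0),\qquad B_{j,y}=\Big\{\sum_{i=1}^ma_i\theta_i^y:\ a_i\in\{0,\dots,b-1\}\Big\}.$$
The offsets $o_1,\dots,o_m\in\mathbb Z_{N_0}$ are chosen in order. We require the frequency of $\sum_{i'\le i}a_{i'}\theta_{i'}^y$ to have distance more than $W$ from zero, for every $y$ and all integers $|a_{i'}|<b$ with $a_i\ne0$.

A congruence $a_io_i\equiv n\pmod{N_0}$ has fewer than $b$ solutions. The requirement therefore excludes at most
$$2^d(2b)^m(2W+1)b\le(2W+1)P<N_0$$
values of $o_i$, so a choice exists. Each box thus has $b^m$ elements, whose frequencies are integers more than $W$ apart. For $m=0$ the box is $\{0\}$.

*Placement.* Enumerate the boxes as $B_1,\dots,B_D$. For each $\alpha$ we choose a list $T_\alpha$ of $q_\alpha=P_0/|B_\alpha|$ shifts. The virtual pilots are the $P$ elements of all translates $t+B_\alpha$, $t\in T_\alpha$.

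From now on, $\mathcal D=\{u-u':u,u'\in\mathcal I,\ u\ne u'\}\subset\mathbb Z\times\mathbb Z_{N_T}$. The *load* $\nu(n)$ is the number of virtual pilots placed so far with $\operatorname{dist}(\lfloor\omega\rfloor,n)\le W/2$. Set
$$\rho(x)=(1+\Gamma)^x-1-\Gamma x,\qquad\Psi=\sum_{n\in\mathbb Z_{N_0}}\rho(\nu(n)),\qquad\eta=\frac{\Gamma(W+1)P}{N_0},$$
$$\Upsilon=1+\frac1D\sum_{\alpha=1}^D\Phi_{q_\alpha}(T_\alpha)+\frac{\Psi}{\eta^2N_0}.\tag{11}$$

Shifts are appended one at a time, each minimizing $\Upsilon$ among the admissible shifts. In regime (B), every $t\in G$ is admissible. In regime (A), $t=(\omega,\beta)$ is admissible for $B_\alpha$ if $\omega\in\frac\alpha{DM}+\frac1M\mathbb Z$ and no frequency of $t+B_\alpha$ has been used before.

In regime (B), the pilot tones are the frequencies $\omega_p$. In regime (A), they are the integers within distance $V$ of some $\omega_p$.

### C. Training Sequence Design

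In regime (B), tone $\omega_p$ carries $P^{-1/2}\mathbf c_{\beta_p}$.

In regime (A), link two virtual pilots if their frequencies are within distance $2V$. Call the connected components *clusters*. Each pilot tone $n$ is within distance $V$ of exactly one cluster $\mathcal C$. With $\zeta(\omega)=\chi(-\omega/N_0)$, define for $p\in\mathcal C$
$$Q_p(\omega)=\prod_{p'\in\mathcal C\setminus\{p\}}\frac{\zeta(\omega)-\zeta(\omega_{p'})}{\zeta(\omega_p)-\zeta(\omega_{p'})}.$$
Tone $n$ carries
$$\widetilde{\mathbf x}_n=\tau_n\sum_{p\in\mathcal C}Q_p(n)\,\mathbf c_{\beta_p},\qquad\tau_n^2=\frac1{10P}\sum_{p\in\mathcal C}\frac1{1+\operatorname{dist}(n,\omega_p)^2}.\tag{12}$$

**Algorithm 1** Deterministic tones and training vectors

1. Construct $\Theta$ by greedy minimization of $\Phi_{2^w}$.
2. For each level, choose the lines and offsets, and form the boxes $B_{j,y}$.
3. Fill $T_1,\dots,T_D$ by greedy minimization of (11) over admissible shifts.
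4. In regime (B), send $P^{-1/2}\mathbf c_{\beta_p}$ on tone $\omega_p$.
5. In regime (A), send (12) on every tone within distance $V$ of a virtual pilot.

All ties are broken lexicographically.

## V. Main Result and Discussion

The main theorem follows from this property of the design.

**Lemma 1.** *In regime (A) or (B), Algorithm 1 is well defined and uses $N^{O(1)}$ arithmetic operations and evaluations of elementary functions. It selects at most $U$ tones. The matrix $\mathbf X$ has columns of norm at most one and is $\mathrm{RE}(S,C_1J)$, where $C_1$ depends only on $\gamma$.*

We prove it through four lemmas. The first shows that the boxes suppress interference at most indices.

Fix $\mathbf v\in\mathbb C^{\mathcal I}$ and a level $j$, and write $m=m_j$. Call $u\in\mathcal I$ *light* for the seed $y$ if
$$\sum_{u'\in\mathcal I}|v_{u'}|\,|\widehat B_{j,y}(u-u')|\le E^6b^{-m}\|\mathbf v\|_1.\tag{13}$$
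Call $u$ *exceptional* at level $j$ if it is light for fewer than half of the seeds.

**Lemma 2.** *At most $E^4b^m$ indices are exceptional at level $j$. If $m=0$, none is.*

*Proof:* The case $m=0$ is immediate, so let $m\ge1$. Put $\psi_b(x)=b^{-1}\sum_{a=0}^{b-1}\chi(ax)$. Then
$$\widehat B_{j,y}(\Delta)=\prod_i\psi_b(\langle\theta_i^y,\Delta\rangle).$$
Let $z_i^y(u)=\lfloor b\langle\theta_i^y,u\rangle\rfloor\in\mathbb Z_b$. For $z\in\mathbb Z_b$ at circular distance $|z|$ from zero, let $\bar\psi(z)=1/\max\{1,|z|\}$.

We have $|\psi_b(x)|\le\min\{1,1/(2b\|x\|)\}$, where $\|x\|$ is the distance to $\mathbb Z$. Hence
$$|\psi_b(\langle\theta_i^y,u-u'\rangle)|\le\bar\psi\big(z_i^y(u)-z_i^y(u')\big),\qquad\sum_{z\in\mathbb Z_b}\bar\psi(z)\le3+2\ln b\le w/2.$$

Define $f_0^y=\|\mathbf v\|_1$ and
$$f_i^y(z_1,\dots,z_i)=\sum_{u'}|v_{u'}|\prod_{i'\le i}\bar\psi\big(z_{i'}-z_{i'}^y(u')\big).$$
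Summing $f_i^y$ over $z_i$ gives at most $(w/2)f_{i-1}^y$. The list
$$\mathcal L_i^y(z_1,\dots,z_{i-1})=\{z_i:\ f_i^y>(w^6/b)f_{i-1}^y\}$$
therefore has at most $b/(2w^5)$ elements. Since $w^{6m}\le E^6$, an index $u$ that is not light for $y$ satisfies, for some $i$,
$$z_i^y(u)\in\mathcal L_i^y\big(z_1^y(u),\dots,z_{i-1}^y(u)\big).\tag{14}$$

Let $u$ be exceptional. By averaging, there are an $i$ and a setting of the seed bits outside $I_i$ such that (14) holds for at least a fraction $1/(2m)$ of the values $y'=y|_{I_i}$. With those bits fixed, each $z_{i'}^y(u)$, $i'<i$, is a function of $|I_i\cap I_{i'}|$ bits of $y'$. Label $u$ by $i$, the fixed bits, and the tables of these functions. By (10), there are at most $m2^db^{m-1}$ labels.

Let $\mathcal A$ be a nonempty set of indices sharing a label. For each $y'$, the list in (14) is the same for all $u\in\mathcal A$. Draw $u,u'\in\mathcal A$ and $y'$ independently and uniformly. The Cauchy–Schwarz inequality gives
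$$\frac1{4m^2}\le\frac b{2w^5}\,\mathbb P\big(z_i^y(u)=z_i^y(u')\big).\tag{15}$$

Regard $\mathcal I$ as a subset of $G$, and put $\Delta=u-u'$. Equality of the two digits implies $\|\langle\theta_i^y,\Delta\rangle\|<1/b$, and hence $|\psi_{b/2}(\langle\theta_i^y,\Delta\rangle)|\ge2/\pi$. If $a\Delta\ne0$ in $G$ for all $0<a<b/2$, expanding the square and using (9) gives
$$\mathbb E_{y'}|\psi_{b/2}(\langle\theta_i^y,\Delta\rangle)|^2\le3/b.$$
For such $\Delta$, the digits agree with probability at most $8/b$.

At most $\sum_{0<a<b/2}a^2\le b^3$ elements of $G$ violate the condition on $\Delta$. So the probability in (15) is at most $8/b+b^3/|\mathcal A|$. Since $m\le w^2$, we obtain $w/2\le8+b^4/|\mathcal A|$, and therefore $|\mathcal A|\le b^4$. The number of exceptional indices is at most $m2^db^{m+3}\le E^4b^m$. ∎

The next lemma shows that the placement achieves small bias, distinct frequencies and low congestion together.

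**Lemma 3.** *Step 3 of Algorithm 1 can be completed. The resulting $P$ frequencies are distinct, $\Psi\le P$, every load is at most $R$, and*
$$|\widehat T_\alpha(\Delta)|^2\le E/q_\alpha\qquad\text{for all }\alpha\text{ and }\Delta\in\mathcal D.\tag{16}$$

*Proof:* Initially $\Upsilon=2$. We show by induction that each translate of $B_\alpha$ can be placed while multiplying $\Upsilon$ by at most $1+2|B_\alpha|/P$. This keeps $\Upsilon\le2e^2<15$ throughout.

By (6), $\eta\le1$. While $\Upsilon<15$, we also have
$$\Psi<15\eta^2N_0\le P\le N.$$
For integers $x\ge2$, $\rho(x)\ge\Gamma^x\ge2^x$. Hence every load is at most $R$.

Consider appending $t=(\omega,\beta)$ to $T_\alpha$. By (7), the increase of $\Upsilon$ is at most $f(t)+g(t)$. Here $f=f_{T_\alpha}/D$, and $g\ge0$ is the increase of $\Psi/(\eta^2N_0)$, which depends only on $\lfloor\omega\rfloor$.

The frequencies in a box are more than $W$ apart, so a translate raises each load by at most one. For uniform $\lfloor\omega\rfloor$, it raises a given load with probability $(W+1)|B_\alpha|/N_0$. Also $\rho(x+1)-\rho(x)=\Gamma(\rho(x)+\Gamma x)$ and $\sum_n\nu(n)\le(W+1)P$. The mean of $g$ therefore satisfies
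$$\bar g\le\frac{|B_\alpha|}P\cdot\frac{\eta(\Psi+\eta N_0)}{\eta^2N_0}\le\frac{|B_\alpha|}P\,\Upsilon.$$
It suffices to find an admissible $t$ with
$$f(t)+g(t)\le2\bar g.\tag{17}$$

In regime (B), $f$ has mean zero on $G$ because $L\le N_0$. Averaging gives (17).

In regime (A), we first show that admissible frequencies are dense. The interval $[n,n+1)$ contains $M$ points of $\frac\alpha{DM}+\frac1M\mathbb Z$. Translates of other boxes lie on other grids and exclude none of them. An earlier translate of $B_\alpha$ excludes at most one, since the fractional parts must agree.

Write $|B_\alpha|=b^m$, and let $\mathcal T$ be the frequency set of $B_\alpha$. If an earlier translate excludes a point of $[n,n+1)$, the integer parts of all its $b^m$ frequencies lie in $n+\mathcal T-\mathcal T+\mathcal T$. That set has at most $(3b)^m$ elements, and each is the integer part of at most $R$ frequencies. So at most $3^mR$ points are excluded. Every real $\omega$ consequently has an admissible $\omega^*$ with
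$$\lfloor\omega^*\rfloor=\lfloor\omega\rfloor,\qquad|\omega^*-\omega|\le(3^mR+1)/M\le1/64.$$
We take the nearest such point.

Let $\mathbb E$ now average over real $\omega\in[0,N_0)$ and $\beta\in\mathbb Z_{N_T}$, so that $\mathbb Ef=0$. Bernstein's inequality in $L^1$ states that a $2\pi$-periodic trigonometric polynomial $h$ of degree at most $n$ satisfies $\|h'\|_{L^1}\le n\|h\|_{L^1}$ [23, Ch. X]. Since $L\le N_0$, it gives $\mathbb E|\partial_\omega f|\le2\pi\mathbb E|f|$.

Put $\varepsilon(\omega,\beta)=|f(\omega,\beta)-f(\omega^*,\beta)|$. Bounding $\varepsilon$ by the integral of $|\partial_\omega f|$ over $[\omega-1/64,\omega+1/64]$ gives
$$\mathbb E\varepsilon\le\tfrac1{32}\mathbb E|\partial_\omega f|\le\tfrac14\mathbb E|f|.$$

Suppose (17) fails at every admissible point. Then $f>2\bar g-g-\varepsilon$ everywhere. Taking means gives $\bar g<\mathbb E\varepsilon$. The same pointwise inequality shows that the negative part $f_-$ is at most $g+\varepsilon$. Thus
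$$\tfrac12\mathbb E|f|=\mathbb Ef_-\le\bar g+\mathbb E\varepsilon<2\mathbb E\varepsilon\le\tfrac12\mathbb E|f|,$$
a contradiction. This proves (17) and completes the induction.

At the end, $\Phi_{q_\alpha}(T_\alpha)\le15D\le15N$. Then (8) and (5) give (16). In regime (A), the frequencies are distinct by admissibility. In regime (B), $N_0\ge U^2$ gives $\Psi<15\eta^2N_0<1$, so no load exceeds one. ∎

**Lemma 4.** *For every $\mathbf v\in\mathbb C^{\mathcal I}$,*
$$\|\mathbf v\|_2^2\le4J\|\mathbf F\mathbf v\|_2^2+\|\mathbf v\|_1^2/(48S).$$

*Proof:* Let $A$ index the $96S$ largest entries of $\mathbf v$, or all entries if there are fewer. Then $\|\mathbf v_{A^c}\|_2^2\le\|\mathbf v\|_1^2/(96S)$.

Assign each $u\in A$ to the highest level at which it is not exceptional. Such a level exists because $m_0=0$. This partitions $A$ into $A_0,\dots,A_{J-1}$ with
$$|A_j|\le E^4S^{(j+1)/J}\le E^4S^{1/J}b^{m_j+1}.\tag{18}$$
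For $j<J-1$, this follows from Lemma 2 at level $j+1$. For $j=J-1$, it follows from $|A|\le96S$.

Let $\mathbf F_{j,y}$ consist of the rows of $\sqrt D\,\mathbf F$ that come from translates of $B_{j,y}$. Its Gram matrix $\mathbf G$ has unit diagonal. By (16), for $u\ne u'$,
$$|\mathbf G(u,u')|\le\mu_j|\widehat B_{j,y}(u-u')|,\qquad\mu_j^2=Eb^{m_j}/P_0.$$

Let $\mathbf v'$ be the restriction of $\mathbf v$ to the indices of $A_j$ that are light for $y$. Expanding $\|\mathbf F_{j,y}(\mathbf v-\mathbf v')\|_2^2\ge0$ and using (13), we get
$$\begin{aligned}\|\mathbf F_{j,y}\mathbf v\|_2^2&\ge\|\mathbf v'\|_2^2+\operatorname{Re}\big[\mathbf v'^H(\mathbf G-\mathbf I)(2\mathbf v-\mathbf v')\big]\\&\ge\|\mathbf v'\|_2^2-2\mu_jE^6b^{-m_j}\sqrt{|A_j|}\,\|\mathbf v_{A_j}\|_2\|\mathbf v\|_1.\end{aligned}$$

The average of $\|\mathbf v'\|_2^2$ over $y$ is at least $\frac12\|\mathbf v_{A_j}\|_2^2$. The inequality $2xx'\le x^2/4+4x'^2$ and (18) now give
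$$\mathbb E_y\|\mathbf F_{j,y}\mathbf v\|_2^2\ge\tfrac14\|\mathbf v_{A_j}\|_2^2-\frac{4bE^{17}S^{1/J}}{P_0}\|\mathbf v\|_1^2.$$
The left sides sum over $j$ to $J\|\mathbf F\mathbf v\|_2^2$. By (5) and the choice of $P_0$,
$$\|\mathbf v_A\|_2^2\le4J\|\mathbf F\mathbf v\|_2^2+\|\mathbf v\|_1^2/(96S).$$
Adding the bound for $\mathbf v_{A^c}$ finishes the proof. ∎

It remains to pass from virtual pilots to physical tones.

**Lemma 5.** *In regime (A), the columns of $\mathbf X$ have norm at most one. There is a constant $C_2$, depending only on $\gamma$, such that for all $\mathbf v$,*
$$\|\mathbf F\mathbf v\|_2^2\le C_2\|\mathbf X\mathbf v\|_2^2+2\|\mathbf v\|_1^2/N^2.$$

*Proof:* *Cluster sizes.* A connected set of at most $R+1$ virtual pilots has its frequencies in an arc of length $2VR=W$. Their integer parts lie among $W+1$ consecutive integers, so the whole set is counted in one load. By Lemma 3, every cluster therefore has at most $R$ members.

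For a cluster $\mathcal C$, let $n_{\mathcal C}$ be the midpoint, rounded down, of its two extreme integer parts along this arc. Then $\nu(n_{\mathcal C})\ge|\mathcal C|$. The arcs spanned by different clusters are more than $2V$ apart, so the $n_{\mathcal C}$ are distinct. Hence
$$\sum_{\mathcal C:\,|\mathcal C|\ge2}\Gamma^{|\mathcal C|}\le\Psi\le P.\tag{19}$$

*Energy.* Distinct virtual frequencies are at least $1/(DM)$ apart, and
$$4\operatorname{dist}(\omega,\omega')/N_0\le|\zeta(\omega)-\zeta(\omega')|\le2\pi\operatorname{dist}(\omega,\omega')/N_0.$$
A tone $n$ belonging to $\mathcal C$ is within distance $W$ of all its members. Thus $|Q_p(n)|\le(2WDM)^{|\mathcal C|-1}$.

For every real $\omega$, $\sum_{n\in\mathbb Z}(1+(n-\omega)^2)^{-1}\le1+\pi<5$. The values $\tau_n^2$ over the tones of $\mathcal C$ therefore sum to at most $|\mathcal C|/(2P)$. Using $x^3\le8^{x-1}$ for positive integers $x$, and then (19), each squared column norm is at most
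$$\sum_{\mathcal C}\frac{|\mathcal C|^3}{2P}(2WDM)^{2(|\mathcal C|-1)}\le\frac1{2P}\sum_{\mathcal C}\Gamma^{|\mathcal C|-1}\le1.$$

*A sampling formula.* Let $\varphi$ be the indicator of $[-\gamma/4,1-\gamma/4]$, convolved with the uniform probability densities on $[-\gamma/(8i^2),\gamma/(8i^2)]$ for all $i\ge1$. These half-widths sum to less than $\gamma/4$. So $\varphi=1$ on $[0,1-\gamma/2]$, and $\varphi$ vanishes outside $(-\gamma/2,1)$. Its Fourier transform $\check\varphi(x)=\int\varphi(\xi)\chi(-x\xi)\,d\xi$ satisfies
$$|\check\varphi(x)|\le\prod_{i\ge1}\min\Big\{1,\frac{4i^2}{\pi\gamma|x|}\Big\}\le e^{1-\sqrt{\gamma|x|}/2}\le\frac{C_3}{1+x^2}.$$
The middle step keeps only the factors with $i\le\frac12\sqrt{\gamma|x|}$.

Since $N^{3R+1}=\exp(O(R^2))$, we can fix $C_V$ so that
$$\sum_{n\in\mathbb Z:\,|n-\omega|>V}|\check\varphi(\omega-n)|\le N^{-3R-1}\quad\text{for all real }\omega.\tag{20}$$
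For $\xi\in[0,1-\gamma/2]$, Poisson summation gives
$$\sum_{n\in\mathbb Z}\check\varphi(\omega-n)\chi(-n\xi)=\sum_{i\in\mathbb Z}\varphi(\xi+i)\chi(-\omega(\xi+i))=\chi(-\omega\xi).\tag{21}$$

*Recovering the virtual measurements.* For a cluster $\mathcal C$, define
$$Y(\omega)=\sum_{p\in\mathcal C}Q_p(\omega)\sum_{u=(\ell,k)\in\mathcal I}v_u\,\widehat c(k)\,\chi\big(-\langle(\omega,\beta_p),u\rangle\big).$$
On the tones of $\mathcal C$, $(\mathbf X\mathbf v)_n=\tau_nY(n)$. The Lagrange property gives $Y(\omega_p)=\sqrt P(\mathbf F\mathbf v)_p$ for $p\in\mathcal C$.

The function $Y$ is a polynomial in $\zeta(\omega)$ of degree at most $L+R-2\le(1-\gamma/2)N_0$. By (21),
$$Y(\omega_p)=\sum_{n\in\mathbb Z}\check\varphi(\omega_p-n)Y(n).$$
Moreover, $|Y|\le R(N_0DM)^R\|\mathbf v\|_1\le N^{3R}\|\mathbf v\|_1$ everywhere. By (20), the terms with $|n-\omega_p|>V$ contribute at most $\|\mathbf v\|_1/N$. The Cauchy–Schwarz inequality for the remaining terms yields
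$$|Y(\omega_p)|^2\le10C_3^2\sum_{|n-\omega_p|\le V}\frac{|Y(n)|^2}{1+(n-\omega_p)^2}+\frac{2\|\mathbf v\|_1^2}{N^2}.$$
Since $2V<N_0$, the integers in this sum are distinct tones of $\mathcal C$. Sum over all $p$, divide by $P$, and use (12). The claim follows with $C_2=100C_3^2$. ∎

*Proof of Lemma 1:* Section IV and Lemma 3 show that every step can be carried out. Each choice ranges over $N^{O(1)}$ candidates, and each potential has $N^{O(1)}$ terms. There are at most $(2V+1)P\le U$ tones.

In regime (B), $\mathbf X=\mathbf F$ has unit-norm columns, and Lemma 4 applies directly. In regime (A), combine Lemmas 4 and 5. Since $N\ge P_0\ge768JS$, the coefficient of $\|\mathbf v\|_1^2$ is
$$\frac1{48S}+\frac{8J}{N^2}\le\frac1{32S}.\qquad\blacksquare$$

We can now state the estimation guarantee.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and integers $S\ge2$ and $1\le J\le\log S$. Let*
$$U=S^{1+1/J}\exp\big(O(w_0^2\log w_0)\big),\qquad w_0=(\log S)^{1/3}+\log\log(N_0N_T),$$
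*be the quantity in (6). Assume either (A) $L\le(1-\gamma)N_0$ and $N_0\ge U$, or (B) $L\le N_0$ and $N_0\ge U^2$. Then Algorithm 1 deterministically selects $N_{tr}\le U$ tones of one OFDM symbol, together with training vectors that meet the energy constraint.*

*For $a\ge0$, set $\lambda=\sigma\sqrt{2(1+a)\ln(N_RN_TL)}$ in (3). With probability at least $1-(N_RN_TL)^{-1-2a}$ over the noise, every channel satisfies, for $i=1,\dots,N_R$,*
$$\|\widehat{\mathbf h}_i-\mathbf h_i\|_2^2\le\min_{1\le K\le S}\Big\{CJ^2\lambda^2K+\frac{\operatorname{tail}_K(\mathbf h_i)^2}K\Big\}.\tag{22}$$
*On the same event, every $s$-compressible channel with $s<1$ and $(r/\sigma)^s\le S$ satisfies*
$$\|\widehat{\mathbf H}_v-\mathbf H_v\|_F^2\le C'N_R\,r^s(J\lambda)^{2-s}.\tag{23}$$
*The constant $C$ depends only on $\gamma$, and $C'$ only on $\gamma$ and $s$.*

*Proof:* Each entry of $\sigma\mathbf X^H\mathbf Z$ is circular complex Gaussian with variance at most $\sigma^2$. Its modulus exceeds $\lambda$ with probability at most $e^{-\lambda^2/\sigma^2}$. A union bound over the $N_RN_TL$ entries makes all true columns feasible in (3), with the stated probability. Lemma 1 and Proposition 1 then give (22).

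For (23), first suppose $r\ge J\lambda$. Take $K=\lceil(r/(J\lambda))^s\rceil$, which is at most $S$ because $\lambda\ge\sigma$. Since $\operatorname{tail}_K(\mathbf h_i)\le\frac s{1-s}rK^{1-1/s}$, both terms in (22) are $O(r^s(J\lambda)^{2-s})$.

If $r<J\lambda$, minimality in (3) gives $\|\widehat{\mathbf h}_i-\mathbf h_i\|_2\le2\|\mathbf h_i\|_1\le2r/(1-s)$, and $r^2\le r^s(J\lambda)^{2-s}$. Summing over $i$ completes the proof. ∎

In the present notation, the error bound of [2, Theorem 1] is
$$O\big(N_R\,r^s\sigma^{2-s}\log(N_RN_TL)\big).\tag{24}$$
For fixed $s<1$ and fixed $a$, Theorem 1 compares with it as follows.

(i) *No randomness is used.* This supplies a guarantee for deterministic training, which [2] left without analysis. In regime (B), all training symbols also have the same modulus.

(ii) *Fewer tones give a smaller error.* For fixed $J$, the tone count is $S^{1+1/J}(N_0N_T)^{o(1)}$, compared with at least order $S^2N_T\log N_0$. The bound (23) is then smaller than (24) by a factor of order $\log^{s/2}(N_RN_TL)$.

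(iii) *The bound (24) is attained with $S^{1+o(1)}$ tones.* Take $J=\lfloor(\log S)^{s/4}\rfloor$, and let $N\to\infty$ with $2^{(\log\log N)^3}\le S\le N_TL$. Then $U=S^{1+o(1)}$, and (23) implies (24) because $J^{2-s}\le(\log S)^{s/2}$.

(iv) *Much larger sparsity is allowed.* The theorem of [2] needs $S^2N_T=O(N_0)$. When $N_T$ is at most polynomial in $N_0$, regime (A) covers $S\le N_0^{1-\epsilon}$ for any fixed $\epsilon>0$ and all large $N_0$. For example, $L=\lfloor N_0/4\rfloor$, $N_T=N_0$, $S=\lfloor N_0^{0.99}\rfloor$ and $J=200$ give $N_{tr}\le N_0^{0.995}$ for large $N_0$.

A classical width argument shows that the exponent of $S$ in (iii) cannot be lowered.

**Proposition 2.** *Suppose $2N_{tr}\le N_TL$. For every design and every estimator, some $s$-compressible channel has squared error at least $2^{-2/s}N_Rr^2N_{tr}^{1-2/s}$ with probability at least $1/2$.*

*Proof:* The null vectors of $\mathbf X$ supported on $2N_{tr}$ fixed coordinates form a space of dimension at least $N_{tr}$. Let $\mathbf v$ be an extreme point of its $\ell_\infty$ unit ball. At least $N_{tr}$ entries of $\mathbf v$ have modulus one. Otherwise a nonzero vector of the space would vanish on all such entries, and $\mathbf v$ could be perturbed along it in both directions.

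Let every column of $\mathbf H_v$ equal $r(2N_{tr})^{-1/s}\mathbf v$. The channels $\pm\mathbf H_v$ are $s$-compressible and produce identical observations. Every estimate is at distance at least $\|\mathbf H_v\|_F$ from one of them. ∎

Thus achieving (23) with probability above $1/2$ requires $N_{tr}\ge\min\{N_TL/2,\ c(r/(J\lambda))^s\}$ for a constant $c>0$. The second term equals $(r/\sigma)^s$ up to logarithmic factors.

Theorem 1 has the following limitations.

- Unlike [2], it does not assert the RIP, so it does not improve the RIP exponent of [10].
- The training vectors are complex, and in regime (A) their powers are unequal.
- At $s=1$, (22) gives $O(N_RrJ\lambda\log(N_TL))$ when $1\le r\ln(N_TL)/(J\lambda)\le S$. This exceeds (24) by a factor $O(J\sqrt{\log(N_TL)})$.
- The constants are very large. No claim is made for practical system sizes, and no numerical experiments are reported.

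## VI. Conclusion

We gave a polynomial-time, fully deterministic design of pilot tones and training vectors for compressive MIMO-OFDM channel estimation from one OFDM symbol. Suppose the delay spread leaves a fixed fraction of the symbol free and the symbol can hold the pilots. Then $S^{1+\epsilon}(N_0N_T)^{o(1)}$ tones suffice for every channel of effective sparsity $S$. Without the free fraction, the same holds once $N_0$ is at least the square of the tone bound. Two questions remain open: whether this square can be avoided when $L=N_0$, and whether the overhead can be made polylogarithmic.
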